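\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{enumitem}
\setlist[enumerate]{label=\textit{(\roman*)},ref=(\roman*)}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{dfn}{Definition}[section]
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{lemma}[dfn]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[dfn]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\R^d}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Y}{\mathsf{Y}}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\sign}{sign}

\title[Triple junctions and nonlocal perimeters]{Planar triple junctions minimise
nonlocal perimeters with radially decreasing kernels: calibrations~and~rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
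We study partitions of the plane that minimise the sum of the nonlocal perimeters of
their phases. We prove that three sectors of $120^\circ$ are the unique minimiser for
their own exterior datum, for every nontrivial, radial, nonincreasing kernel $K$ such
that $(1\wedge|z|)K(z)$ is integrable. The proof rests on a notion of calibration for
partitions, in which the pairs of interacting points are assembled into triangles.
The result extends to cylinders in $\Rd$, provided that $K$ is a convex function of
$|z|^2$ when $d=3$. We then establish the converse in the plane, for kernels as above
that have finite second moment: an entire minimiser with finitely many phases is
constant, a pair of halfplanes, or an exact $120^\circ$ junction.
\end{abstract}

\maketitle

\section{Introduction}

A \emph{partition} of $\Rd$, $d\ge2$, is a measurable map
$f\colon\Rd\to\{1,\dots,N\}$, and its \emph{phases} are the sets
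$E_j\coloneqq\{f=j\}$. This paper is concerned with the singularities of the minimisers of
\begin{equation}\label{eq:J}
\begin{split}
J_K(f;\Omega)&\coloneqq\frac12\int_\Omega\int_\Omega K(y-x)\,[f(x)\ne f(y)]\de y\de x\\
&\quad+\int_\Omega\int_{\Omega^c}K(y-x)\,[f(x)\ne f(y)]\de y\de x,
\end{split}
\end{equation}
where $\Omega$ is bounded and open, and a bracket equals $1$ if the statement inside it is
true and $0$ otherwise. The kernel $K\ge0$ is even and satisfies
\begin{equation}\label{eq:summ}
0<\int_{\Rd}(1\wedge|z|)K(z)\de z<+\infty .
\end{equation}

For $N=2$, \eqref{eq:J} is the nonlocal perimeter of either phase. The fractional kernel
$|z|^{-d-s}$, $s\in(0,1)$, was considered by Caffarelli, Roquejoffre, and Savin \cite{CRS};
in that case the minimality of halfspaces follows from a reflection argument, see also
\cite{ADM}. Pagliari \cite{Pa} proved that halfspaces minimise whatever the kernel is, by
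means of a nonlocal calibration, a tool that was found independently by Cabr\'e \cite{Ca}.
Conversely, nontrivial entire minimisers in the plane are known to be halfplanes for
fractional kernels \cite{SV} and for a class of twice differentiable ones \cite{CSV}.
Recently, the Simons cone in $\R^8$ has been calibrated for radial kernels \cite{Sim}.

For $N\ge3$, the functional \eqref{eq:J} is the energy of fractional clusters
\cite{CM,CN,GM} and, when $K$ is a Gaussian, the energy that underlies threshold dynamics
for networks \cite{EO}. The model singularity is the \emph{regular triple junction} $\Y$,
made of three wedges with opening $120^\circ$. Its minimality for the classical perimeter
follows from the paired calibrations of Lawlor and Morgan \cite{LM}. Cesaroni and Novaga
\cite[Theorem 3.4]{CN} proved by compactness that the planar junction minimises the
fractional perimeter when $s$ is close to $1$. In \cite[Remark 3.5]{CN} they conjectured that
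this holds for all $s$, and they asked whether the calibrations of \cite{Ca,Pa} have a
counterpart for clusters.

We construct such a counterpart for triple junctions. It needs no homogeneity of the kernel
and, in the plane, no regularity.

\begin{thm}\label{stm:min}
Let $K$ be radial and nonincreasing, and let \eqref{eq:summ} hold. If $d=3$, assume also
that $K$ is a convex function of $|z|^2$ for $z\neq0$. Then
\[
J_K(\Y;\Omega)\le J_K(f;\Omega)
\]
for every bounded open $\Omega\subset\Rd$ and every partition $f$, with any number $N\geq3$
of labels, such that $f=\Y$ in $\Omega^c$. Equality holds only if $f=\Y$ a.e.
\end{thm}

Fractional kernels of all orders and Gaussians are covered in every dimension, and the
characteristic function of a ball is covered when $d\neq3$. Unlike in the case of
halfspaces, some restriction on $K$ is necessary: minimality may fail for smooth kernels that
have all the symmetries of $\Y$, see Remark \ref{stm:counter}.

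Our second result is the $120^\circ$ law for \eqref{eq:J}. We call $f$ an \emph{entire
minimiser} if, in every ball $B$, it minimises $J_K(\,\cdot\,;B)$ among the partitions that
agree with it in $B^c$.

\begin{thm}\label{stm:class}
Let $d=2$, and let $K$ be radial and nonincreasing. Assume \eqref{eq:summ} and
\begin{equation}\label{eq:second}
\int_{\R^2}K(z)|z|^2\de z<+\infty .
\end{equation}
A partition with finitely many phases is an entire minimiser if and only if, up to rigid
motions, relabelling, and negligible sets, it is constant, a pair of complementary
halfplanes, or $\Y$.
\end{thm}

We stress that the minimiser is not assumed to be a cone. The kernels in Theorem
\ref{stm:class} carry a length scale, and at that scale the interfaces could conceivably bend,
miss a common point, or enclose a drop of a fourth phase. The theorem excludes all of this.
Related classification results for planar Allen--Cahn systems are in \cite{SS,Ge,Jac}.

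We do not treat the tetrahedral cone, nor radial kernels that are not monotone.
Fractional kernels do not satisfy \eqref{eq:second}, so Theorem \ref{stm:class} does not
apply to them.

The paper is organised as follows. After fixing the notation, in Section \ref{sec:calib} we
define calibrations for triple junctions, derive from them a formula for the energy gap,
and prove Theorem \ref{stm:min}. In Section \ref{sec:class} we combine that formula with
the scaling limit of $J_K$ to obtain Theorem \ref{stm:class}.

\subsection{Set-up and notations}
We write $|E|$ for the Lebesgue measure of $E$ and $B_r$ for the open ball of radius $r$ about
the origin. Partitions that agree a.e.\ are identified. The nonlocal perimeter
$\Per_K(E;\Omega)$ is the energy \eqref{eq:J} of the partition $(E,E^c)$, so that
\[
J_K(f;\Omega)=\frac12\sum_{j=1}^N\Per_K(E_j;\Omega).
\]
We always put $u_j\coloneqq\chi_{E_j}$.

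Let $v_1,v_2,v_3$ be vectors that span $\R^2\times\{0\}\subset\Rd$ and have sum zero.
Throughout, $(j,a,b)$ denotes a cyclic permutation of $(1,2,3)$, so that $a$ and $b$ are
determined by $j$. We set
\[
\Gamma_j\coloneqq\{-rv_j:r\ge0\}+\big(\{0\}\times\R^{d-2}\big),\qquad
Y_j\coloneqq\operatorname{int}(\Gamma_a+\Gamma_b),\qquad
S_j\coloneqq\operatorname{int}(\Gamma_a-\Gamma_b).
\]
The convex cones $Y_1,Y_2,Y_3$ are the phases of a \emph{triple junction} $\Y$, and $\Gamma_j$
is the interface opposite to $Y_j$. For each $j$, the four cones $\pm Y_j$, $\pm S_j$ tile $\Rd$.
By \eqref{eq:summ}, $J_K(\Y;\Omega)$ is finite for bounded $\Omega$.

The junction is \emph{regular} when the $v_j$ are unit vectors. In this case
\begin{equation}\label{eq:regular}
Y_j=\{x:x\cdot v_j>x\cdot v_i\text{ for }i\ne j\},\qquad
|pv_a-qv_b|^2=p^2+pq+q^2\quad(p,q\in\R).
\end{equation}
We assume that $\Y$ is regular everywhere but in Definition \ref{stm:calib} and Theorem
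\ref{stm:gap}.

\begin{rmk}[Merging phases]\label{stm:merge}
Let $E_0\subset\Omega$ be a union of phases of $f$, none of which has the label $j$, and let
$f^{j}$ be obtained by giving the label $j$ to all of $E_0$. By \eqref{eq:J},
\begin{equation}\label{eq:merge}
J_K(f;\Omega)\ge J_K(f^j;\Omega)+\int_{E_0}\int_{E_j}K(y-x)\de y\de x .
\end{equation}
\end{rmk}

\begin{rmk}[Monotone sets]\label{stm:monotone}
Suppose that $K>0$ near the origin, as is the case in Theorems \ref{stm:min} and
\ref{stm:class}. Let $V$ be an open convex cone, and let $E$ satisfy
\begin{equation}\label{eq:noinv}
\int_VK(z)\,|E\setminus(E-z)|\de z=0 .
\end{equation}
The set of those $z$ for which $|E\setminus(E-z)|=0$ is closed and stable under sums, hence it
contains $\overline V$. If $E$ is replaced by its points of density one, we get
$E+\overline V\subset E$. In particular, if $V=\Rd$, then $E$ is empty or the whole space; if
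$V$ is a halfspace, the only further possibility is that $E$ is a halfspace.
\end{rmk}

\section{Minimality \emph{via} triangles}\label{sec:calib}

The calibration of a halfspace in \cite{Pa} is $\sign((y-x)\cdot\nu)$. It works because the
halfspace is monotone along every line. The wedge $Y_j$ is monotone in the directions of
$\pm Y_j$, and for these we use the same idea. It is not monotone in the directions of
$\pm S_j$. We deal with those by grouping three pairs of points, one for each phase, into
a triangle.

\begin{dfn}\label{stm:calib}
A \emph{calibration} for the triple junction $\Y$ and the kernel $K$ is a positive Borel measure
$\mu$ on $\Gamma_1\times\Gamma_2\times\Gamma_3$ such that, for $j=1,2,3$ and for every Borel
function $\varphi\ge0$,
\begin{equation}\label{eq:calib}
\int\varphi(t_a-t_b)\de\mu(t_1,t_2,t_3)=\int_{S_j}K(z)\varphi(z)\de z .
\end{equation}
\end{dfn}

The key observation is that any two sides of a triangle share a vertex, so that they cannot be
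monochromatic in different colours. An observation of this kind was used by Mirzakhani and
Vondr\'ak \cite{MV} to count the monochromatic cells of a Sperner colouring.

\begin{thm}\label{stm:gap}
Let $K$ be an even kernel that satisfies \eqref{eq:summ}, and let $\mu$ be a calibration for a
triple junction $\Y$. If $f\colon\Rd\to\{1,2,3\}$ equals $\Y$ outside a bounded open set
$\Omega$ and $J_K(f;\Omega)<+\infty$, then
\begin{equation}\label{eq:gap}
\begin{split}
J_K(f;\Omega)-J_K(\Y;\Omega)
&=\sum_{j=1}^3\int_{Y_j}K(z)\,|E_j\setminus(E_j-z)|\de z\\
&\quad+\int\!\!\int_{\Rd}\Big(1-\sum_{j=1}^3u_j(x+t_a)u_j(x+t_b)\Big)\de x\de\mu(t),
\end{split}
\end{equation}
and all the integrands on the right-hand side are nonnegative.
\end{thm}

\begin{proof}
Put $w_j\coloneqq\chi_{Y_j}$ and
\[
P_j(z)\coloneqq\int_{\Rd}\big(|u_j(x+z)-u_j(x)|-|w_j(x+z)-w_j(x)|\big)\de x .
\]
The integrand has bounded support, and $P_j$ is even and continuous. Since both partitions have
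finite energy, $KP_j$ is integrable and
\begin{equation}\label{eq:split}
J_K(f;\Omega)-J_K(\Y;\Omega)=\frac14\sum_j\int_{\Rd}KP_j
=\frac12\sum_j\int_{Y_j}KP_j+\frac12\sum_j\int_{S_j}KP_j .
\end{equation}

Let $z\in Y_j$. For any characteristic function $u$ we have
\[
|u(x+z)-u(x)|=u(x+z)-u(x)+2u(x)\big(1-u(x+z)\big).
\]
The last term vanishes for $u=w_j$, because $Y_j$ is a convex cone. The linear terms do not
contribute to $P_j$, because $u_j-w_j$ is integrable. Therefore
\begin{equation}\label{eq:inv}
P_j(z)=2|E_j\setminus(E_j-z)|\qquad\text{for }z\in Y_j .
\end{equation}

Now fix $t\in\Gamma_1\times\Gamma_2\times\Gamma_3$. Two of the products
$u_j(x+t_a)u_j(x+t_b)$ cannot both equal $1$, since this would give two labels to one of the
points $x+t_i$. Thus, for any partition,
\[
\sum_ju_j(x+t_a)u_j(x+t_b)\le1 .
\]
For $\Y$ equality holds at a.e.\ $x$. Indeed, $t_a,t_b\in\overline{Y_j}$, so $x\in Y_j$ implies
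$x+t_a,x+t_b\in Y_j$. We now use that $|\alpha-\beta|=\alpha+\beta-2\alpha\beta$ for
$\alpha,\beta\in\{0,1\}$, and that $\sum_j(u_j-w_j)=0$. This gives
\[
\sum_jP_j(t_a-t_b)=2\int_{\Rd}\Big(1-\sum_ju_j(x+t_a)u_j(x+t_b)\Big)\de x .
\]
By \eqref{eq:calib}, the $\mu$-integral of the left-hand side is $\sum_j\int_{S_j}KP_j$.
Together with \eqref{eq:split} and \eqref{eq:inv}, this proves \eqref{eq:gap}.
\end{proof}

The computation leading to \eqref{eq:inv} also contains the result of \cite{Pa}, in a form
that we shall need. If $H$ is a halfspace with inner normal $\nu$, and $E$ has finite nonlocal
perimeter in $\Omega$ and equals $H$ in $\Omega^c$, then
\begin{equation}\label{eq:half}
\Per_K(E;\Omega)-\Per_K(H;\Omega)=2\int_{\{z\cdot\nu>0\}}K(z)\,|E\setminus(E-z)|\de z .
\end{equation}

We turn to the existence of calibrations. When $d=2$, we write $t_i=-r_iv_i$, and
\eqref{eq:calib} asks for a measure on $[0,+\infty)^3$ whose three two-dimensional marginals are
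prescribed. Convexity allows us to solve this problem explicitly.

\begin{lemma}\label{stm:marginals}
Let $\theta\colon[0,1]\to[0,1]$ be concave and decreasing, with
$\theta\circ\theta=\mathrm{id}$, and let
\[
G\coloneqq\{(p,q):0<p<1,\ 0<q<\theta(p)\}.
\]
There is a positive measure $m$ on $[0,1]^3$ whose three two-dimensional marginals all have
density $\chi_G$.
\end{lemma}

\begin{proof}
Let $\beta$ be the fixed point of $\theta$. Up to a null set, $G$ is the disjoint union of the
square $Q\coloneqq(0,\beta)^2$, of $G'\coloneqq G\cap\{p>\beta\}$, and of the mirror image
$G''$ of $G'$ in the diagonal. For $h>0$, let $\Delta_h\coloneqq\{p,q>0,\ p+q<h\}$, and let
$\tau_h$ be the image of the Lebesgue measure on $\Delta_h$ under
$(p,q)\mapsto(p,q,h-p-q)$. Every two-dimensional marginal of $\tau_h$ has density
$\chi_{\Delta_h}$. We build $m$ as the sum of three measures.

Consider first the image of the Lebesgue measure on $G'$ under
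\[
(p,q)\mapsto(r_1,r_2,r_3)=\big(p,\,q,\,\theta(p)-q\big).
\]
Its marginals in $(r_1,r_2)$ and in $(r_1,r_3)$ have density $\chi_{G'}$. Since
$p=\theta(r_2+r_3)$, its marginal in $(r_2,r_3)$ has density
$|\theta'(r_2+r_3)|\chi_{\Delta_\beta}$. Let $m_1$ be the sum of this measure and of its two images
under cyclic permutations of the coordinates. Each two-dimensional marginal of $m_1$ has density
\[
\chi_{G'}+\chi_{G''}+|\theta'(p+q)|\,\chi_{\Delta_\beta}.
\]

Next, let $m_2$ be the image of $\tau_\beta$ under $r\mapsto(\beta,\beta,\beta)-r$. Its marginals
have density $\chi_{Q\setminus\Delta_\beta}$.

Finally, for a.e.\ $h\in(0,\beta)$ we have $|\theta'(h)|\,|\theta'(\theta(h))|=1$ and, by concavity,
$|\theta'(h)|\le|\theta'(\theta(h))|$. Hence $1-|\theta'|$ is nonnegative and nonincreasing on
$(0,\beta)$. So there is a finite positive measure $\gamma$ on $(0,\beta]$ such that
$1-|\theta'(h)|=\gamma((h,\beta])$ for a.e.\ $h\in(0,\beta)$. The marginals of
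$m_3\coloneqq\int\tau_h\de\gamma(h)$ have density $(1-|\theta'(p+q)|)\chi_{\Delta_\beta}$.
The measure $m\coloneqq m_1+m_2+m_3$ has the required property.
\end{proof}

\begin{lemma}\label{stm:exist}
Under the assumptions of Theorem \ref{stm:min}, the regular triple junction admits a calibration.
\end{lemma}

\begin{proof}
Condition \eqref{eq:calib} is linear in $(K,\mu)$. Moreover, if $\mu$ is a calibration for $K$,
then $h^d$ times its image under $t\mapsto ht$ is a calibration for $K(\cdot/h)$. Thus every
positive superposition of dilations of $K$ has a calibration as soon as $K$ has one. By the layer
cake formula, for $d\ne3$ it suffices to consider $K=\chi_{B_1}$.

Let $d=2$. By \eqref{eq:regular}, the map $(r_a,r_b)\mapsto r_bv_b-r_av_a$ sends
\[
G=\{p,q>0:p^2+pq+q^2<1\}
\]
onto $S_j\cap B_1$, with Jacobian $\sqrt3/2$. Lemma \ref{stm:marginals} applies with
$\theta(p)=\sqrt{1-3p^2/4}-p/2$. The image of $(\sqrt3/2)m$ under
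$r\mapsto(-r_1v_1,-r_2v_2,-r_3v_3)$ is a calibration. We denote by $\mu_h$ the corresponding planar
calibration for $\chi_{B_h}$.

Let $d\ge4$. Fix an equilateral triangle $\xi_1,\xi_2,\xi_3\in\R^{d-2}$ with unit sides, and let
$\mathrm dO$ be the Haar probability measure on the orthogonal group of $\R^{d-2}$. We define $\mu$ by
\[
\int\Phi\de\mu\coloneqq\int_{\{\zeta\in\R^{d-2}:\,|\zeta|<1\}}\int\!\!\int
\Phi\Big(\big(t_i,\,|\zeta|\,O\xi_i\big)_{i=1,2,3}\Big)
\de\mu_{\sqrt{1-|\zeta|^2}}(t)\de O\de\zeta .
\]
Each vector $O(\xi_a-\xi_b)$ is uniformly distributed on the unit sphere, so \eqref{eq:calib} follows
from the planar case and Fubini's theorem.

Let $d=3$. A convex nonincreasing function of $|z|^2$ that vanishes at infinity is a positive
superposition of dilations of $(1-|z|^2)_+$. Moreover,
\[
(1-|z|^2)_+=\frac2\pi\int_\R\big(1-|z|^2-\zeta^2\big)_+^{1/2}\de\zeta .
\]
The integrand is a radial nonincreasing kernel on $\R^4$, and so it has a calibration. The image of
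that calibration under the projection of each $t_i$ onto $\R^3$, multiplied by $2/\pi$, is a calibration
for $(1-|z|^2)_+$.
\end{proof}

The first term on the right-hand side of \eqref{eq:gap} suffices to identify the equality cases.
We prove this without any exterior condition, in view of Section \ref{sec:class}.

\begin{lemma}\label{stm:rigid}
Let $K>0$ near the origin, and let $E_1,E_2,E_3$ be sets of positive measure that partition $\Rd$.
If each $E_j$ satisfies \eqref{eq:noinv} with $V=Y_j$, then the partition is a translate of $\Y$.
\end{lemma}

\begin{proof}
We replace the sets by their points of density one. They are then disjoint, and
$E_j+\overline{Y_j}\subset E_j$ by Remark \ref{stm:monotone}. Hence, if $x\in E_a$ and $y\in E_b$,
\[
x-y\notin\overline{Y_b}-\overline{Y_a}=\{z:z\cdot(v_a-v_b)\le0\}.
\]
It follows that there are affine functions $\ell_j(x)=x\cdot(v_a-v_b)-\lambda_j$ with
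$\ell_j\ge0$ on $E_a$ and $\ell_j\le0$ on $E_b$. In particular, on each phase one of these functions is
nonnegative and another one is nonpositive.

The sum $\ell_1+\ell_2+\ell_3$ is constant. If it were not zero, the three functions would have the same
strict sign on a nonempty open set, which would meet no phase. Therefore they vanish at a common point
$x_0$. By \eqref{eq:regular}, $E_j\subset x_0+\overline{Y_j}$ for every $j$, and the conclusion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stm:min}]
We may assume that $J_K(f;\Omega)<+\infty$. Let $E_0\coloneqq\{f>3\}\subset\Omega$. For $j=1,2,3$,
the merged partition $f^j$ of Remark \ref{stm:merge} has three phases. By Lemma \ref{stm:exist},
Theorem \ref{stm:gap}, and \eqref{eq:merge},
\[
J_K(f;\Omega)\ge J_K(\Y;\Omega)+\int_{E_0}\int_{E_j}K(y-x)\de y\de x .
\]
This proves minimality. If $J_K(f;\Omega)=J_K(\Y;\Omega)$, the last integral vanishes for $j=1,2,3$.
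Then $E_0$ satisfies \eqref{eq:noinv} with $V=\Rd$, and so it is negligible. By \eqref{eq:gap} and
Lemma \ref{stm:rigid}, $f$ is a translate of $\Y$. Since it agrees with $\Y$ in $\Omega^c$, it equals $\Y$.
\end{proof}

We close this Section with two comments on planar kernels that are not radial. We call a set or a
function \emph{hexagonal} if it has the symmetries of the hexagon with vertices $\pm v_i$.

\begin{rmk}[Anisotropic kernels]
For $d=2$, Theorem \ref{stm:min} holds for every hexagonal kernel that satisfies \eqref{eq:summ} and has
convex superlevel sets. Indeed, in the coordinates $z=qv_b-pv_a$ such a set is invariant under
$(p,q)\mapsto(q,p)$ and $(p,q)\mapsto(-p,p+q)$. If it is scaled so that $(0,1)$ is a boundary point,
convexity gives $q+p/2\le1$ and $p+q/2\le1$ on it. Its trace on the positive quadrant is therefore of the
type considered in Lemma \ref{stm:marginals}, and the rest of the proof is unchanged.
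\end{rmk}

\begin{rmk}[Symmetry is not sufficient]\label{stm:counter}
Let $d=2$, and put
\[
Z\coloneqq\{\pm(v_i-2v_k):i\ne k\},\qquad X\coloneqq\{-v_i,-2v_i:i=1,2,3\}.
\]
Two points of $X$ differ by an element of $Z$ exactly when they are $-v_i$ and $-2v_k$ with $i\ne k$.
For $p\in X$, inspection shows that the ten points of $(p+Z)\setminus X$ lie off the interfaces. By
symmetry, the two phases adjacent to $p$ contain equally many of them.

For small $\delta$, let $f$ be obtained from $\Y$ by giving the label $i+1$ to $B_\delta-v_i$ and the label
$i-1$ to $B_\delta-2v_i$, modulo $3$. Consider the pairs of points that differ by an element of $Z$. Those with
just one point in the six discs give the same count of disagreements for $f$ as for $\Y$. For a.e.\
$x\in B_\delta$, among the six pairs $(x-v_i,x-2v_k)$ with $i\neq k$, two are monochromatic for $\Y$ and three for $f$.
Hence the continuous function
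\[
\Psi(z)\coloneqq\int_{\R^2}\big([f(x+z)\ne f(x)]-[\Y(x+z)\ne\Y(x)]\big)\de x
\]
satisfies $\sum_{z\in Z}\Psi(z)<0$. Since $J_K(f;B_3)-J_K(\Y;B_3)=\frac12\int K\Psi$, the junction is not a
minimiser for any nontrivial smooth hexagonal kernel supported close enough to $Z$.
\end{rmk}

\section{Entire minimisers in the plane}\label{sec:class}

In this Section we prove Theorem \ref{stm:class}. The three partitions in its statement are entire minimisers,
by \eqref{eq:merge}, \eqref{eq:half}, and Theorem \ref{stm:min}. When they are invariant under dilations
about the origin, we call them \emph{standard cones}.

From now on $f$ is an entire minimiser. We shall find large circles near which $f$ differs from a
displaced standard cone in a set of infinitesimal area. Minimality then forces the energy gap inside those circles
to be infinitesimal, and \eqref{eq:gap} yields rigidity. The idea of selecting good circles and of fitting a rigid
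junction to the transitions across them appears, for Allen--Cahn systems, in \cite{SS,Jac}.

After a dilation and a multiplication by a constant, we may assume that $K\ge1$ in $B_1$. We put
\[
\sigma\coloneqq\frac12\int_{\R^2}K(z)|z_1|\de z,\qquad\kappa(h)\coloneqq\int_{B_h^c}K(z)\de z,
\]
and we note that, by \eqref{eq:summ} and \eqref{eq:second},
\begin{equation}\label{eq:kappa}
\int_0^{+\infty}(1+h)\kappa(h)\de h<+\infty .
\end{equation}
We shall use the energy densities
\[
e_j(x)\coloneqq\frac12\int_{\R^2}K(z)|u_j(x+z)-u_j(x)|\de z,\qquad e\coloneqq\sum_je_j .
\]
Comparison with a partition that is constant in $B_R$ gives
\begin{equation}\label{eq:linear}
\int_{B_R}e\le2J_K(f;B_R)\le2\int_{B_R}\int_{B_R^c}K(y-x)\de y\de x\le CR .
\end{equation}
We also fix a smooth mollifier $\eta\geq0$ supported in $B_1$. Every bounded function $u$ satisfies
\begin{equation}\label{eq:moll}
|\nabla(\eta*u)(x)|+|\eta*u(x)-u(x)|\le C\int_{B_1}|u(x+z)-u(x)|\de z .
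\end{equation}

We need two known facts. Let $K_\eps(z)\coloneqq\eps^{-2}K(z/\eps)$.
\begin{enumerate}
\item\label{it:liminf} If $\chi_{F_\eps}\to\chi_F$ in $L^1_{\mathrm{loc}}(\R^2)$, then for every disc $B$
\[
\sigma|\D\chi_F|(B)\le\liminf_{\eps\to0^+}\frac1{2\eps}\int_B\int_BK_\eps(y-x)
|\chi_{F_\eps}(y)-\chi_{F_\eps}(x)|\de y\de x .
\]
See \cite[Theorem 8]{Po} and \cite[Theorem 3.2]{Pa}.
\item\label{it:cones} If a partition $g$ of the plane minimises the sum of the classical perimeters of its phases
under compact perturbations, then $g(R\,\cdot)$ converges in $L^1_{\mathrm{loc}}$ to a standard cone along some sequence
$R\to+\infty$. This is the classical $120^\circ$ law, combined with the monotonicity formula; see
\cite[Chapters 28 and 30]{Ma}.
\end{enumerate}

\begin{lemma}\label{stm:blowdown}
There are radii $R_n\to+\infty$ and a standard cone $c$, with phases $C_j$, such that
$u_j(R_n\,\cdot)\to\chi_{C_j}$ in $L^1_{\mathrm{loc}}(\R^2)$ and
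\begin{equation}\label{eq:measures}
\frac1{R_n}\int_{\R^2}\psi\Big(\frac x{R_n}\Big)e_j(x)\de x\to\sigma\int_{\partial C_j}\psi\de\mathcal H^1
\qquad\text{for all }\psi\in C_c(\R^2)\text{ and all }j.
\end{equation}
\end{lemma}

\begin{proof}
The partition $f_\eps\coloneqq f(\cdot/\eps)$ is an entire minimiser of $J_{K_\eps}$. By \eqref{eq:linear} and
\eqref{eq:moll}, the functions $(\eta*u_j)(\cdot/\eps)$ are locally bounded in $\mathrm{BV}$, and they differ from
$u_j(\cdot/\eps)$ by $O(\eps)$ in $L^1_{\mathrm{loc}}$. So $\{f_\eps\}$ has limit points as $\eps\to0^+$. Consider any
sequence along which $f_\eps\to g$, and let $G_j$ be the phases of $g$. Up to a subsequence, the measures
$\eps^{-1}e_j(x/\eps)\de x$ converge weakly$^*$ to Radon measures $\omega_j$. By \ref{it:liminf} and the
Vitali--Besicovitch covering theorem,
\begin{equation}\label{eq:lower}
\omega_j\ge\sigma|\D\chi_{G_j}| .
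\end{equation}

Let $g'$ be a partition whose phases $G'_j$ have locally finite perimeter, with $g'=g$ outside $B_{\rho_1}$. Let
$\rho_1<\rho<\rho_2$ and $D_\eps\coloneqq\{f_\eps\ne g\}$. We compare $f_\eps$ with the partition that equals $g'$ in $B_\rho$
and $f_\eps$ elsewhere, and we get
\[
J_{K_\eps}(f_\eps;B_{\rho_1})\le J_{K_\eps}(g';B_{\rho_2})+\int_{B_\rho}\int_{D_\eps\setminus B_\rho}K_\eps(y-x)\de y\de x .
\]
Two points $x,y$ are separated by $\partial B_\rho$ for a set of radii of length at most $|y-x|$. Hence the integral of the
last term over $\rho\in(\rho_1,\rho_2)$ does not exceed
\[
\eps\,|D_\eps\cap B_{\rho_2+1}|\int_{\R^2}K(z)|z|\de z+\eps\,|B_{\rho_2}|\int_{B_{1/\eps}^c}K(z)|z|\de z=o(\eps).
\]
Next, fix $\delta>0$. For $|\eps z|<\delta$, the $L^1(B_{\rho_2+\delta})$ norm of $\chi_F(\cdot+\eps z)-\chi_F$ is at most
$\eps|z\cdot\D\chi_F|(B_{\rho_2+2\delta})$. Therefore
\[
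\Per_{K_\eps}(F;B_{\rho_2})\le\eps\sigma|\D\chi_F|(B_{\rho_2+2\delta})+|B_{\rho_2}|\kappa(\delta/\eps),
\]
and the last term is $o(\eps)$. We apply this to $F=G'_j$, and we let $\eps\to0$, $\delta\to0$, and $\rho_2\to\rho_1$. The result is
\[
\sum_j\omega_j(B_{\rho_1})\le\sigma\sum_j|\D\chi_{G'_j}|(\overline{B_{\rho_1}}).
\]
In view of \eqref{eq:lower}, $g$ minimises the classical perimeter. The choice $g'=g$ shows that
$\omega_j=\sigma|\D\chi_{G_j}|$ for every $j$.

The set of limit points of $\{f_\eps\}$ is closed and invariant under dilations. By \ref{it:cones}, it contains a standard cone.
\end{proof}

Lemma \ref{stm:blowdown} locates the interfaces only up to an error $o(R_n)$. We now reduce the error to $o(1)$ near
suitable circles. We write $A(r,L)\coloneqq\{x:r-L<|x|<r+L\}$.

\begin{lemma}\label{stm:circles}
There are radii $r_n\to+\infty$ and partitions $c_n$, each obtained from $c$ by a rotation of angle $o(1)$ and a translation of
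length $o(r_n)$, such that
\begin{gather}
\int_{B_{r_n}\setminus B_{r_n-h}}e\le Ch\qquad\text{for all }h\in(0,r_n],\label{eq:band}\\
\big|\{f\ne c_n\}\cap A(r_n,L)\big|\to0\qquad\text{for all }L\geq1 .\label{eq:close}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: the phases are almost monotone.}
Take six equally spaced unit vectors, which include the directions of all the rays that form the interface of $c$.
Let $\xi$ be one of them, and let $\Sigma$ be the open sector with axis $\xi$ and half-opening $\pi/4$. For each label $j$ we can
choose a unit vector $\nu\perp\xi$ such that, in a slightly wider sector, $C_j$ coincides with $\emptyset$, with $\R^2$, or with
$\{x\cdot\nu>0\}$. We define
\[
\iota_{\xi,j}(x)\coloneqq\int_{\R^2}K(z)\Big(\sign(z\cdot\nu)\big(u_j(x+z)-u_j(x)\big)\Big)_-\de z,
\]
where $(\,\cdot\,)_-$ is the negative part. Then
\[
\iota_{\xi,j}(x)=e_j(x)-\frac12\int_{\R^2}K(z)\sign(z\cdot\nu)\big(u_j(x+z)-u_j(x)\big)\de z .
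\]
Let $\psi\ge0$ be smooth, compactly supported in the wider sector, and equal to $1$ on $\Sigma\cap(B_3\setminus B_{1/2})$. We multiply
the last identity by $R_n^{-1}\psi(x/R_n)$ and integrate. The subtracted term becomes
\[
\frac12\int_{\R^2} K(z)\sign(z\cdot\nu)\int_{\R^2} u_j(R_ny)\,R_n\big(\psi(y-z/R_n)-\psi(y)\big)\de y\de z .
\]
Since $\int K(z)\sign(z\cdot\nu)\,z\de z=2\sigma\nu$, by dominated convergence this tends to
$-\sigma\int_{C_j}\partial_\nu\psi=\sigma\int_{\partial C_j}\psi\de\mathcal H^1$. By \eqref{eq:measures}, the term with $e_j$ has the
same limit. Thus
\begin{equation}\label{eq:excess}
\int_{\Sigma\cap(B_{3R_n}\setminus B_{R_n/2})}\iota_{\xi,j}=o(R_n).
\end{equation}

\emph{Step 2: choice of the radii.}
Consider the measures with densities
\[
e\,\chi_{B_{3R_n}}\qquad\text{and}\qquad
\Big(\sum_{\xi,j}\iota_{\xi,j}\chi_\Sigma+\frac1{R_n}[f\ne c]\Big)\chi_{B_{3R_n}\setminus B_{R_n/2}} .
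\]
By \eqref{eq:linear}, \eqref{eq:excess}, and Lemma \ref{stm:blowdown}, their masses are $O(R_n)$ and $o(R_n)$ respectively. We push them
forward by $x\mapsto|x|$ and apply the Hardy--Littlewood maximal inequality on the line. It provides $r_n\in(R_n,2R_n)$ at which the two
maximal functions are $O(1)$ and $o(1)$. This gives \eqref{eq:band} and, for each fixed $L$,
\begin{equation}\label{eq:good}
\int_{\Sigma\cap A(r_n,L)}\iota_{\xi,j}\to0,\qquad\big|\{f\ne c\}\cap A(r_n,L)\big|=o(r_n).
\end{equation}

\emph{Step 3: each phase is close to a halfplane.}
Fix $\xi$, $j$, and $L\ge1$, and let $T$ be the integer part of $3r_n/5$. For integers $-T\le i<T$ we put
\[
W_i\coloneqq\{x\in A(r_n,L):x\cdot\xi>0,\ i\le x\cdot\nu<i+1\},\qquad W\coloneqq\bigcup_iW_i .
\]
For large $n$ we have $1\le|W_i|\le3L$, and the sets $W_i\cup W_{i+1}$ have diameter less than an integer $M$ that depends only on $L$.
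Moreover, $W+B_M\subset\Sigma\cap A(r_n,L+M)$. Let $I_n$ be the measure of the set of pairs
\[
\{(x,y)\in W\times W:\ x\in E_j,\ y\notin E_j,\ (y-x)\cdot\nu>0,\ |y-x|<M\}.
\]
If we go from such an $x$ to such a $y$ in $M$ equal steps, one of the steps leaves $E_j$. Since $K\ge1$ in $B_1$, \eqref{eq:good} yields
\[
I_n\le M^3\int_{W+B_M}\iota_{\xi,j}\to0 .
\]

The fractions $\alpha_i\coloneqq|E_j\cap W_i|/|W_i|$ satisfy $\sum_i\alpha_i(1-\alpha_{i+1})\le I_n$. As soon as $I_n<1/4$,
the inequality $\alpha_i\ge1/2$ implies $\alpha_{i+1}\ge1/2$. So there is $k\in\{-T,\dots,T\}$ such that $\alpha_i<1/2$ exactly when $i<k$, and then
\[
\sum_{i<k-1}\alpha_i+\sum_{i>k}(1-\alpha_i)\le2I_n .
\]
Let $W^*\coloneqq W_{k-1}\cup W_k$, where a slab with index out of range is empty. Choose $\lambda_n\in[k-1,k+1]\cap[-T,T]$ so that $E_j$ and
$H_n\coloneqq\{x\cdot\nu>\lambda_n\}$ have the same area in $W^*$. Then $W^*\cap E_j\setminus H_n$ and $W^*\cap H_n\setminus E_j$ have
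equal areas, and the product of these areas is at most $I_n$. Summing up,
\begin{equation}\label{eq:flat}
|(E_j\triangle H_n)\cap W|\le6LI_n+2\sqrt{I_n}\to0 .
\end{equation}
By the second relation in \eqref{eq:good}, $\lambda_n/r_n$ tends to $3/5$, to $-3/5$, or to $0$, according to whether $C_j$ coincides in $\Sigma$
with $\emptyset$, with $\R^2$, or with $\{x\cdot\nu>0\}$. In the last case, \eqref{eq:flat} shows that the values of $\lambda_n$ obtained for $L$ and for
$1$ differ by $o(1)$. We may therefore use the latter for all $L$.

\emph{Step 4: choice of the cones.}
For large $n$, the six sets $W'\coloneqq W\cap\{|x\cdot\nu|<11r_n/20\}$ cover $A(r_n,L)$. If $\xi$ is not the direction of a ray of $c$, Step 3 shows
that $f=c$ in $W'$, up to a set of area $o(1)$. Otherwise, up to a set of area $o(1)$, $f$ takes in $W'$ only the two labels adjacent to the ray, in the same order
as $c$. They are separated by a line parallel to $\xi$, which does not depend on $L$ and meets $\partial B_{r_n}$ at a point
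$x_{\xi,n}=r_n\xi+o(r_n)$.

If $c$ is constant, we put $c_n\coloneqq c$. If $c$ has two phases, the interface of $c_n$ is the line through the two points $x_{\xi,n}$. If $c$ has three phases,
the points $x_{\xi,n}$ form an almost equilateral triangle. Its Fermat point is $o(r_n)$, and we let $c_n$ be the regular junction whose rays start at that
point and pass through the $x_{\xi,n}$. In all cases $c_n$ is labelled like $c$. Each ray of $c_n$ meets the corresponding line at $x_{\xi,n}$ with an angle $o(1)$, and
both are almost orthogonal to the circle. So they enclose an area $o(1)$ in $W'$, and \eqref{eq:close} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stm:class}]
Let $D_n\coloneqq\{f\ne c_n\}$ and, for integers $k\ge0$,
\[
h_{n,k}\coloneqq|\{x\in D_n:k\le r_n-|x|<k+1\}| .
\]
By \eqref{eq:close}, $h_{n,k}\to0$ for each $k$. We claim that, for large $n$ and all $k$,
\begin{equation}\label{eq:dominate}
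h_{n,k}\le C(k+1).
\end{equation}
Let $\varphi_n\coloneqq\eta*\chi_{D_n}$. If $\chi_{D_n}$ takes different values at two points, then so does $f$ or $c_n$. Hence \eqref{eq:moll} gives
\[
|\nabla\varphi_n|+|\varphi_n-\chi_{D_n}|\le C(e+\chi_{U_n}),
\]
where $U_n$ is the set of points within distance $1$ from the interface of $c_n$. For $1\le h\le r_n$, the integral of the right-hand side over
$B_{r_n}\setminus B_{r_n-h}$ is at most $Ch$. This follows from \eqref{eq:band} and from the fact that the vertex of $c_n$ is $o(r_n)$. Integrating along radii, we also have
\[
\int_{\partial B_r}\varphi_n\de\mathcal H^1\le\int_{\partial B_{r_n}}\varphi_n\de\mathcal H^1
+\int_{B_{r_n}\setminus B_r}|\nabla\varphi_n|\qquad\text{for }0<r<r_n .
\]
The first term on the right is at most $C|D_n\cap A(r_n,1)|$, which is bounded. We integrate in $r$ over the range that defines $h_{n,k}$ and add the error
$|\varphi_n-\chi_{D_n}|$. This proves \eqref{eq:dominate}.

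Since $\kappa$ is nonincreasing,
\[
\int_{r_n-1}^{r_n}\int_{D_n\cap B_\rho}\kappa(\rho-|x|)\de x\de\rho
\le(h_{n,0}+h_{n,1})\int_0^{+\infty}\kappa+\sum_{k\ge2}\kappa(k-1)h_{n,k}.
\]
By \eqref{eq:kappa}, \eqref{eq:dominate}, and dominated convergence, the right-hand side tends to $0$. So there are $\rho_n\in(r_n-1,r_n)$ such that
\[
\delta_n\coloneqq2\int_{D_n\cap B_{\rho_n}}\int_{B_{\rho_n}^c}K(y-x)\de y\de x\to0 .
\]

Let $f_n$ equal $f$ in $B_{\rho_n}$ and $c_n$ outside, and let $f'_n$ equal $c_n$ in $B_{\rho_n}$ and $f$ outside. Passing from $f,c_n$ to
$f_n,f'_n$ affects the sum of the energies only through the pairs with $x\in D_n\cap B_{\rho_n}$ and $y\notin B_{\rho_n}$. Thus
\[
J_K(f_n;B_{\rho_n})+J_K(f'_n;B_{\rho_n})\le J_K(f;B_{\rho_n})+J_K(c_n;B_{\rho_n})+\delta_n .
\]
Since $f'_n$ is a competitor for $f$, we obtain
\begin{equation}\label{eq:smallgap}
J_K(f_n;B_{\rho_n})-J_K(c_n;B_{\rho_n})\le\delta_n\to0 .
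\end{equation}

Let $E_0$ be the union of the phases of $f$ whose labels do not occur in $c$, and let $j$ be a label that does. We know that $c_n$ is an entire
minimiser. By \eqref{eq:merge} and \eqref{eq:smallgap},
\[
\int_{E_0\cap B_{\rho_n}}\int_{E_j\cap B_{\rho_n}}K(y-x)\de y\de x\le\delta_n .
\]
Hence $E_0$ satisfies \eqref{eq:noinv} with $V=\R^2$. As $|E_j|>0$ by Lemma \ref{stm:blowdown}, the set $E_0$ is negligible. This settles the case in which $c$ is constant.

In the other cases we estimate the left-hand side of \eqref{eq:smallgap} from below by \eqref{eq:half} or by \eqref{eq:gap}. Let $O_n$ be the rotation
that appears in the definition of $c_n$. For every label $j$ of $c$ we get
\[
\int_{O_nC_j}K(z)\,\big|\{x\in E_j\cap B_{\rho_n}:x+z\in B_{\rho_n}\setminus E_j\}\big|\de z\le\delta_n .
\]
Since $O_n$ tends to the identity, Fatou's lemma shows that $E_j$ satisfies \eqref{eq:noinv} with $V$ equal to the interior of $C_j$. If $c$ has two phases, then $f$ is a
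pair of halfplanes, by Remark \ref{stm:monotone}. If $c$ has three phases, then $f$ is a translate of $c$, by Lemma \ref{stm:rigid}.
\end{proof}

\end{document}
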